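# A Conditionally Tight Cube-Root Threshold for Cross-Category Assortment Optimization with One Downstream Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cross-category choice model of El Housni, Sun and Udwani, a purchase in one category determines where the customer starts in the next. With Markov chain choice within categories, a cardinality constraint on a root category costs only a constant factor in approximability. We determine what one such constraint costs further downstream. Let $n$ be the number of products in the constrained category and $g$ the total number of products. We give a randomized polynomial-time $\Omega((n\log g)^{-1/3})$-approximation for any acyclic category graph, which also allows a constraint on one root. Assuming that 3-SAT with $m$ clauses has no randomized $2^{O(m^{2/3}\log m)}$-time algorithm, the exponent $1/3$ is optimal, already for a chain of three categories. Under the same assumption, chains of $O(\log g)$ categories admit no polynomial-time $g^{-1/4+\epsilon}$-approximation. Earlier lower bounds for the model were subpolynomial.

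## 1. Introduction

A retailer that sells complementary products has to coordinate its assortments. The printers it carries determine which cartridges are in demand, and the cartridges it has room for determine which printers are worth carrying. El Housni et al. (2025) model this dependence through Markovian transitions between categories. When each category follows a Markov chain (MC) choice model, they solve the unconstrained joint problem in polynomial time. The reason is that one downstream assortment is optimal for every distribution of arriving customers.

Limited shelf space downstream removes this property. El Housni et al. obtain a constant-factor approximation when only root categories are constrained (their Theorem 2). With constraints on all categories, they rule out an $\Omega(g^{-1/(\log\log g)^c})$-approximation under the Exponential Time Hypothesis (ETH), for some constant $c$ (their Theorem 3). For two constrained categories, they propose a heuristic without a guarantee.

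These results leave open whether a downstream constraint causes a polynomial loss, and with what exponent. In this paper, we answer both questions for a single downstream constraint, under a worst-case assumption on 3-SAT.

### 1.1. Summary of Our Results

Throughout, all categories follow MC models. One non-root category has $n$ products, of which at most $K$ may be offered.

**Approximation algorithm.** Trying single products and blocks of $K$ products loses a factor of order $\min\{K,n/K\}\le\sqrt n$. We reduce the loss to $O((n\log g)^{1/3})$ with a randomized algorithm (Theorem 1). The category graph may be any directed acyclic graph (DAG), and one root may also be constrained. This covers the fully constrained two-category problem.

**A matching lower bound.** Suppose that 3-SAT with $m$ clauses has no randomized $2^{O(m^{2/3}\log m)}$-time algorithm. Then no polynomial-time algorithm achieves an $n^{-1/3+\epsilon}$-approximation, even on a chain of three categories with only the last one constrained (Theorem 2(a)). With $O(\log g)$ categories, the same holds on instances where $g$ is polynomial in $n$ (Theorem 2(b)).

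**Hardness in the total number of products.** Under the same assumption, chains of $O(\log g)$ categories admit no polynomial-time $g^{-1/4+\epsilon}$-approximation (Theorem 2(c)). The reductions are self-contained and do not use the PCP theorem.

*Outline.* Section 2 states the model. Section 3 gives the algorithm, Section 4 proves the lower bounds, and Section 5 lists what remains open.

### 1.2. Related Work

**Constrained assortment optimization.** The MC model is due to Blanchet et al. (2016). Feldman and Topaloglu (2017) formulate its choice probabilities as flows, and Désir et al. (2020) give a $(1/2-\epsilon)$-approximation under a cardinality constraint. The hardness proof of El Housni et al. adapts a reduction of Chen et al. (2022) from bipartite Densest $k$-Subgraph (D$k$S).

**Densest subgraphs.** That proof rests on the ETH-hardness of D$k$S (Manurangsi 2017). The 2026 revision of Manurangsi's paper reports that OpenAI has refuted ETH; see also Brunner et al. (2026). The revision instead assumes *Almost-ETH*, which excludes time $2^{m^{1-\gamma}}$ for every $\gamma>0$. Through the same reduction, it rules out a $2^{-(\log g)^{1-\epsilon}}$-approximation. Our bounds are polynomial, and their assumption follows from the randomized version of Almost-ETH. Since D$k$S has an $\Omega(g^{-1/4-\epsilon})$-approximation (Bhaskara et al. 2010), Theorem 2(c) reaches the largest exponent that this reduction could ever give. We prove nothing new about D$k$S itself. Measuring hardness against one part of an instance, as in Theorem 2(a), follows Dinur and Manurangsi (2018).

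**Algorithmic techniques.** Feige et al. (2001) obtain a cube-root guarantee for D$k$S by taking the best of several procedures, as we do. Our objective is a maximum of nonnegative linear functions. For general objectives of this kind, polynomially many value queries cannot improve the exponent $1/2$ (Singer 2010), so the algorithm must use the structure of the model. Our relaxation is a first-level lift in the sense of Sherali and Adams (1990). The sparse vectors in its analysis are inspired by the frequency summaries of Misra and Gries (1982).

**Interactive proofs.** Our reduction treats the upstream assortments as a prover and the last assortment as an oracle, as in the interactive PCPs of Kalai and Raz (2008). Its polynomial check adapts the protocol of Aaronson and Wigderson (2009), which Abboud et al. (2017) brought to hardness of approximation. Tracking a norm along an adversarial sequential process also appears in Doron et al. (2023).

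## 2. Model

We use the model of El Housni et al. (2025), with rational input. The categories form a DAG. Category $U$ has a nonempty product set $N_U$ with prices $r_i\ge0$ and a no-purchase option $0_U$ with price zero. For $S_U\subseteq N_U$, write $S_U^+=S_U\cup\{0_U\}$.

A customer arrives at an option of $U$ and moves according to a transition matrix $\rho^U$ until she reaches $S_U^+$. She chooses the option reached. We assume that $0_U$ is reachable from every product, so that this process ends.

A root $U$ has a fixed arrival distribution $\psi^U$. A non-root category $U'$ has arrival distribution $\sum_U\omega_{U,U'}\lambda^{U,U'}_{i_U,\cdot}$. Here $U$ ranges over its parents, $i_U$ is the choice in $U$, and the nonnegative weights $\omega_{U,U'}$ sum to one.

Fix the assortments. Let $c_i$ be the value of choosing option $i$ of $U$, and $a_i$ the value of arriving at it:

$$
c_i=r_i+\sum_{U'\text{ child of }U}\omega_{U,U'}\sum_{j\in N_{U'}^+}\lambda^{U,U'}_{i,j}a_j,
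\qquad
a_i=\begin{cases}c_i,& i\in S_U^+,\\ \sum_k\rho^U_{i,k}a_k,& i\notin S_U^+.\end{cases}
\tag{1}
$$

The expected revenue is $\sum_{U\text{ root}}\sum_i\psi^U_ia_i$. Without constraints, backward induction finds assortments that maximize all of these values simultaneously (El Housni et al. 2025, Theorem 5 and its proof).

We maximize expected revenue subject to $|S_W|\le K$, where $W$ is a non-root category with $N_W=[n]$ and $1\le K\le n$. We optionally also require $|S_A|\le K_A$ for one root $A$, with $K_A\ge1$. Let $\mathrm{OPT}$ be the optimal revenue. An $\alpha$-approximation earns at least $\alpha\,\mathrm{OPT}$.

## 3. Approximation Algorithm

We first express the problem as the choice of $K$ leaves in a network. We then round a linear relaxation of the sum of squared leaf flows.

### 3.1. A Flow Formulation

The descendants of $W$ are unconstrained, so we fix their assortments by backward induction. Let $\bar r_j$ be the resulting value of $c_j$ for $j\in[n]$. Given $S\subseteq[n]$, make three changes to (1):

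1. Set all prices to zero.
2. Replace the equation for $c_j$, $j\in[n]$, by $c_j=\bar r_j\mathbf 1\{j\in S\}$.
3. For each product $i$, let $a_i$ be the maximum of its two alternatives.

Splitting long sums into binary ones turns these equations into a network with $\nu=O(g^2)$ nodes. Leaf $j$ has value $\mathbf 1\{j\in S\}$ and a single incoming arc $e_j$. One further leaf has value zero and is used for padding. Each internal node has two outgoing arcs, which point to its arguments. It is either a *sum node*, with coefficients $p_e\ge0$ on its arcs, or a *max node*, for which we put $p_e=1$. An entry arc $e_0$ points to the node $o$ that computes the revenue.

Let $\Pi_{vw}$ be the total coefficient of the arcs from $v$ to $w$. Every cycle comes from substitution within one category, so $\sum_t\Pi^t$ converges. Hence $\xi=\sum_{t\ge0}\Pi^t\mathbf 1$ satisfies

$$
\xi_v\ge1,\qquad(\Pi\xi)_v=\xi_v-1. \tag{2}
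$$

A *flow* is a nonnegative vector $x$ on the arcs that obeys two rules. A sum node sends $p_e$ times its total inflow along each outgoing arc $e$. A max node divides its total inflow between its two outgoing arcs. The *size* of the flow is $x_{e_0}$, and a *unit flow* has size one. Since $\sum_t\Pi^t$ converges, unit flows are bounded and the only flow of size zero is zero.

We represent the root constraint by costs. Let $q_i$ be the probability that the chain of $A$ visits product $i$ when nothing is offered, and discard products with $q_i=0$. The arc from $a_i$ to $c_i$, for $i\in N_A$, has cost $\kappa_e=1/(K_Aq_i)$. All other arcs have cost zero, as do all arcs if no root is constrained. A flow is *feasible* if $\kappa\cdot x\le x_{e_0}$. Define

$$
G(S)=\max\Big\{\sum_{j\in S}x_{e_j}:\ x\text{ is a feasible unit flow}\Big\},\qquad G^*=\max_{|S|\le K}G(S).
$$

The function $G$ is monotone and subadditive, and it can be evaluated by linear programming.

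Let $F(S)$ be the optimal revenue when $|S_W|\le K$ is replaced by $S_W\subseteq S$. Eliminating the forbidden states of $W$ leaves an MC instance constrained at most at a root. Theorem 2 of El Housni et al., with the algorithm of Désir et al. (2020), therefore finds revenue at least $F(S)/3$ in polynomial time. The next lemma is proved in Appendix A.

**Lemma 1.** *We have $\mathrm{OPT}\le F(\emptyset)+G^*$. For every $S\subseteq[n]$, we have $F(S)\ge\max\{F(\emptyset),G(S)/8\}$.*

### 3.2. Relaxation and Rounding

Consider the following linear program over matrices $Z$ indexed by pairs of arcs:

$$
L=\max\Big\{\sum_{j=1}^nZ_{e_j,e_j}:\ Z_{e_0,e_0}=1,\ \text{every row and column of }Z\text{ is a feasible flow}\Big\}. \tag{3}
$$

For any feasible unit flow $x$, the matrix $xx^\top$ is feasible in (3). The Cauchy–Schwarz inequality gives

$$
(G^*)^2\le KL. \tag{4}
$$

**Algorithm 1 (One Downstream Cardinality Constraint).**

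1. Compute an optimal solution $Z$ of (3).
2. For each arc $e$, let $S_e$ consist of $K$ indices $j$ with the largest values $Z_{e,e_j}$.
3. Take as candidates the sets $S_e$, all singletons, the parts of a partition of $[n]$ into $\lceil n/K\rceil$ sets of size at most $K$, and a uniformly random $K$-subset $R$.
4. Select the candidate $S$ with the largest $G(S)$. Return assortments with $S_W\subseteq S$ and revenue at least $F(S)/3$.

**Theorem 1.** *Consider MC categories on any DAG, with cardinality constraints on one non-root category and at most one root. Algorithm 1 runs in polynomial time. With probability at least $1/2$, it earns $\Omega(\mathrm{OPT}/\beta)$, where*

$$
\beta=\min\Big\{K,\ \frac nK,\ \sqrt{K+\frac nK\log g}\Big\}=O\big((n\log g)^{1/3}\big).
$$

Write $x_e=Z_{e,e_0}$, $z_e(j)=Z_{e,e_j}$ and $z_e(T)=\sum_{j\in T}z_e(j)$. The column constraints say that $x$ is a feasible unit flow and that each $z_\cdot(j)$ is a flow. If some row is concentrated on a few leaves, then its set $S_e$ is good. The next lemma shows that otherwise a random set is good.

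**Lemma 2.** *Let $s\ge1$ be an integer and let $P>0$. Suppose that $z_e(T)\le Px_e$ for every arc $e$ and every $T$ with $|T|\le2s$. Then there is a family of at most $\nu$ subsets of $[n]$, each of size $s+1$, such that any $R$ meeting all of them satisfies*
$$\max_jG(R\cup\{j\})\ge \frac{L}{2P}.$$

*Proof.* Put $\theta=L/(2P)$. For an internal node $v$ whose arcs $e,f$ lead to $v',v''$, define

$$
\mathrm{op}_v(b',b'')=\begin{cases}p_eb'+p_fb''&\text{at a sum node},\\ \max\{b'-\theta\kappa_e,\ b''-\theta\kappa_f\}&\text{at a max node}.\end{cases}
$$

This map is monotone. It preserves nonnegativity because every max node has an arc of cost zero. By (2), for $\Delta\ge0$,

$$
\mathrm{op}_v(b'+\Delta\xi_{v'},\,b''+\Delta\xi_{v''})\le\mathrm{op}_v(b',b'')+\Delta(\xi_v-1). \tag{5}
$$

*Step 1 (Sparse summaries).* We assign each node a vector $h_v\in\mathbb R^n_+$ and a floor $\sigma_v\ge0$. Leaf $j$ receives the $j$th unit vector, the zero leaf receives the zero vector, and all leaves have floor zero. At internal nodes we require

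$$
y_v(j)=\mathrm{op}_v(h_{v'}(j),h_{v''}(j)),\qquad h_v(j)=\max\{y_v(j),\sigma_v\},
$$

where $\sigma_v$ is the $(s+1)$st largest entry of $y_v$, or zero if $s\ge n$. Order statistics are 1-Lipschitz in the maximum norm. By (5), these equations therefore define a contraction in the norm $\max_{v,j}|h_v(j)|/\xi_v$, and they have a solution. The algorithm does not need to compute it.

The set $T_v=\{j:h_v(j)>\sigma_v\}$ has at most $s$ elements. If $s<n$, choose for each internal node a set $B_v$ of $s+1$ indices with $y_v(j)\ge\sigma_v$. These sets form the required family. If $s\ge n$, the family is empty.

*Step 2 (Some entry of $h_o$ is at least $\theta$).* For a node $w$, define the linear function

$$
\Phi_w(\bar x,\bar z)=P\sigma_w\bar x+\sum_j(h_w(j)-\sigma_w)\bar z(j).
$$

For any $T\supseteq T_w$, it can be written as

$$
\Phi_w(\bar x,\bar z)=\sigma_w\big(P\bar x-\bar z(T)\big)+\sum_{j\in T}h_w(j)\bar z(j). \tag{6}
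$$

Fix an internal node $v$ and put $T=T_{v'}\cup T_{v''}$. Every entry of $y_v$ is at least $\mathrm{op}_v(\sigma_{v'},\sigma_{v''})$, with equality outside $T$. Hence $\sigma_v\ge\mathrm{op}_v(\sigma_{v'},\sigma_{v''})$ and $T_v\subseteq T$. We may thus use (6) with this same $T$ at $v$, $v'$ and $v''$. Since $|T|\le2s$, the multipliers $Px_e-z_e(T)$ and $z_e(j)$ are nonnegative on every arc. We claim that

$$
\sum_{e=(v,w)}\big[\Phi_w(x_e,z_e)-\theta P\kappa_ex_e\big]\le\sum_{e\text{ into }v}\Phi_v(x_e,z_e). \tag{7}
$$

At a sum node, the multipliers on an outgoing arc $e$ are $p_e$ times the total incoming multipliers. So (7) follows from $h_v\ge y_v$ and the bound on $\sigma_v$. At a max node, the multipliers on an arc $e=(v,w)$ sum to $Px_e$. Its term is therefore (6) with $\sigma_w$ and every $h_w(j)$ lowered by $\theta\kappa_e$, which is at most $\Phi_v(x_e,z_e)$. Linearity and flow conservation give (7).

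Sum (7) over all internal nodes. The $\Phi$ terms on arcs between internal nodes cancel, and those on arcs into leaves sum to $L$. Using (6) at $o$ with $T=T_o$, we obtain

$$
L-\theta P\,(\kappa\cdot x)\le\Phi_o(1,z_{e_0})\le P\max_jh_o(j).
$$

Since $\kappa\cdot x\le1$ and $L=2\theta P$, some $j^*$ has $h_o(j^*)\ge\theta$.

*Step 3 (The set $R$ attains the floors).* Let $V_v(S)$ be the unique solution of $V_v=\mathrm{op}_v(V_{v'},V_{v''})$ with leaf values $\mathbf 1\{j\in S\}$. It is nonnegative and monotone in $S$. We claim that $h_v(j)\le V_v(R\cup\{j\})$ for all $v$ and $j$. This holds at the leaves. Suppose that

$$
\Delta=\max_{v,j}\frac{h_v(j)-V_v(R\cup\{j\})}{\xi_v}>0,
$$

and let $(v,j)$ attain the maximum. By (5), every $k$ satisfies $y_v(k)\le V_v(R\cup\{k\})+\Delta(\xi_v-1)$. Taking $k\in R\cap B_v$ gives $\sigma_v\le V_v(R)+\Delta(\xi_v-1)$, which also holds trivially if $s\ge n$. Thus $h_v(j)\le V_v(R\cup\{j\})+\Delta(\xi_v-1)$, a contradiction.

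Consequently, $V_o(R\cup\{j^*\})\ge\theta$. Route a unit flow $x'$ along the arcs that attain the maxima in these equations. The amount it delivers to $R\cup\{j^*\}$ is

$$V_o(R\cup\{j^*\})+\theta\,\kappa\cdot x'\ge\theta(1+\kappa\cdot x').$$

Mix $x'$, with weight $1/(1+\kappa\cdot x')$, and a unit flow of cost zero. The result is feasible and delivers at least $\theta$. ∎

*Proof of Theorem 1.* Let $\alpha$ be the largest value of $G$ among the candidates. By subadditivity, the singletons give $G^*\le K\alpha$ and the partition gives $G^*\le\lceil n/K\rceil\alpha$.

Put $\alpha_0=\max_eG(S_e)$ and $s=\lceil(n/K)\ln(2\nu)\rceil$. Row $e$ of $Z$ is a feasible flow of size $x_e$, so $z_e(S_e)\le\alpha_0x_e$. If $\alpha_0=0$, then $L=G^*=0$. Otherwise Lemma 2 applies with $P=\lceil2s/K\rceil\alpha_0$, and its family does not depend on $R$.

The random set $R$ misses a given member of the family with probability at most $(1-K/n)^{s+1}\le1/(2\nu)$. With probability at least $1/2$ it meets all members, and then

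$$\frac{L}{2P}\le G(R)+\max_jG(\{j\})\le2\alpha.$$

Together with (4), this gives $(G^*)^2\le4(K+2s)\alpha^2$. Hence $G^*=O(\beta\alpha)$, and Lemma 1 yields $\mathrm{OPT}=O(\beta)F(S)$.

To bound $\beta$, use its first term if $K\le(n\log g)^{1/3}$, its second if $K\ge n^{2/3}$, and its third otherwise. The algorithm solves polynomially many linear programs of polynomial size. ∎

## 4. Hardness of Approximation

The loss in Theorem 1 is of order $n^{1/3}$ at $K=n^{2/3}$. We now show that this loss is necessary.

**Assumption 1.** No bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $m$ clauses in time $2^{O(m^{2/3}\log m)}$.

**Theorem 2.** *Suppose that Assumption 1 holds, and fix $\epsilon>0$. Consider chains of MC categories in which only the last category is constrained. No randomized polynomial-time algorithm achieves, with constant probability, any of the following:*

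*(a) an $n^{-1/3+\epsilon}$-approximation, even with three categories and $\log g\le n^\epsilon$;*

*(b) an $n^{-1/3+\epsilon}$-approximation, even with $O(\log g)$ categories and $g\le n^D$, where $D$ depends only on $\epsilon$;*

*(c) a $g^{-1/4+\epsilon}$-approximation, even with $O(\log g)$ categories and $K=\sqrt n$.*

In our instances, a satisfying assignment lets the retailer direct all demand to $K$ downstream products. If the formula is unsatisfiable, no upstream assortments direct much demand to any $K$ products.

### 4.1. From Games to Assortment Instances

A *game* has finitely many rounds. In each round, chance draws a state, and a player picks a legal action or quits. After the last round, chance draws an *output*. Each distribution depends only on the preceding state and action, and quitting produces no output.

The *size* of a game is its number of state–action pairs. For a set $T$ of outputs, $\mathrm{val}(T)$ is the largest probability, over all strategies, that the output lies in $T$.

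**Lemma 3.** *A game with $t$ rounds and $n$ outputs yields a chain of $t+1$ MC categories in which $g$ is the size of the game plus $n$, and $\mathrm{OPT}=\max_{|T|\le K}\mathrm{val}(T)$.*

*Proof.* Create one category per round, whose products are its state–action pairs, all with price zero. Order the products of each state arbitrarily. Let $\rho$ move from each product to the next, and from the last to no purchase.

The final category has one product per output. Each has price one and moves directly to no purchase if it is not offered.

Let $\psi$ and $\lambda$ perform the chance moves, sending the customer to the first product of the state drawn, or to the output drawn. A state without legal actions leads to no purchase. No purchase in one category leads to no purchase in the next.

In each state, the customer takes the first offered action, or quits if there is none. Upstream assortments thus realize exactly the deterministic strategies that depend only on the current state. By backward induction, one of these attains $\mathrm{val}(T)$. ∎

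We also use the standard probabilistic construction of a list-recoverable code. Let $\Gamma$ be a finite set, let $h:\Gamma\times[J]\to[M]$, and put $\tau=\lceil\log_2(|\Gamma|JM)\rceil+6$. Call $\gamma\in\Gamma$ *heavy* for $T\subseteq[J]\times[M]$ if $(x,h(\gamma,x))\in T$ for at least $\tau$ values of $x$. Call $h$ *good* if every $T$ with $|T|\le M$ has fewer than $M$ heavy elements.

**Lemma 4.** *A uniformly random $h$ is good with probability at least $63/64$.*

*Proof.* It suffices to consider $|T|=M$. For fixed $\gamma$, the number of hits is a sum of independent indicators with total mean one. So $\gamma$ is heavy with probability at most $1/\tau!\le2^{-\tau}$, independently of the other elements. A union bound over $T$ and over $M$ elements of $\Gamma$ bounds the failure probability by $(JM|\Gamma|2^{-\tau})^M\le1/64$. ∎

**Lemma 5.** *Consider a game with output set $\Gamma$ and a function $h:\Gamma\times[J]\to[J^2]$. Replace its output $\gamma$ by $(x,h(\gamma,x))$, where $x\in[J]$ is drawn uniformly after the last round. Apply Lemma 3 with $n=J^3$ and $K=J^2$.*

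*(i) If some set of at most $J$ original outputs has value one, then $\mathrm{OPT}=1$.*

*(ii) If $h$ is good and every set of at most $J^2$ original outputs has value at most $\delta$, then $\mathrm{OPT}\le\delta+\tau/J$.*

*Proof.* For (i), offer the at most $J^2$ images of those outputs. For (ii), fix an offered set $T$. The original output is heavy for $T$ with probability at most $\delta$. Any other output has its image in $T$ with probability less than $\tau/J$. ∎

### 4.2. Three Categories

Fix a formula with $m$ clauses, where $m$ is large, and a constant integer $D\ge6$. Choose a prime $Q$ with $(4m)^D\le Q\le2(4m)^D$, and let $\mathbb F=\mathbb F_Q$. Put $d=\lceil m^{1/3}\rceil$ and $\ell=3\lceil m/d\rceil$.

**Equations.** Introduce one field variable for each occurrence of a literal. Impose two kinds of equations:

- Consecutive occurrences of the same Boolean variable are equal.
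- For each clause, the product of its three factors vanishes. A positive occurrence $w$ has factor $1-w$, and a negative one has factor $w$.

There are at most $4m$ equations. They have a solution exactly when the formula is satisfiable: given a solution, make a Boolean variable true if and only if its common value is one.

Divide the clauses into $d$ groups of at most $\lceil m/d\rceil$ clauses. After padding, the variables form blocks $w_1,\dots,w_d\in\mathbb F^\ell$. Equation $e\in\{1,2,\dots\}$ then has the form $\sum_{a=1}^dP_{e,a}(w_a)=0$, where each $P_{e,a}$ has degree at most three.

Let $\mathcal L_1,\dots,\mathcal L_d$ be the Lagrange polynomials for the points $1,\dots,d$. For $y\in\mathbb F$ and $u\in\mathbb F^\ell$, define

$$
\varphi_y(u)=\sum_{i=1}^\ell y^iu_i,\qquad\pi_y(X,u)=\sum_{a=1}^d\mathcal L_a(X)\sum_ey^eP_{e,a}(u).
$$

A *reply* to $y$ is a pair of univariate polynomials $(C,C')$ with $\deg C<d$, $\deg C'<4d$ and $\sum_{a=1}^dC'(a)=0$. A pair $(x,u)\in\mathbb F\times\mathbb F^\ell$ *agrees* with this reply if

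$$C(x)=\varphi_y(u)\quad\text{and}\quad C'(x)=\pi_y(x,u).$$

**The base game.** Fix a constant integer $b\ge1$ and put $r=8db+2$. The game has two rounds.

1. Chance draws $y_1,\dots,y_r\in\mathbb F$ independently and uniformly. The player gives a reply to each.
2. Chance draws $x\in\mathbb F$ uniformly. The player names $u$ such that $(x,u)$ agrees with all the replies.

The output is $(x,u)\in\Gamma:=\mathbb F\times\mathbb F^\ell$. States record the whole play. The size is $Q^{O(dr+\ell)}=2^{O(m^{2/3}\log m)}$.

**Lemma 6.** *If the formula is satisfiable, some strategy never quits and its output depends only on $x$. If it is unsatisfiable, every $T\subseteq\Gamma$ with $|T|\le Q^b$ has $\mathrm{val}(T)\le4d/Q$.*

*Proof.* Given a solution, let $w(X)=\sum_a\mathcal L_a(X)w_a$. Reply to $y$ with $C=\varphi_y(w(X))$ and $C'=\pi_y(X,w(X))$. Their degrees are at most $d-1$ and $4(d-1)$. Moreover,

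$$\sum_aC'(a)=\sum_ey^e\sum_aP_{e,a}(w_a)=0.$$

In the second round, name $u=w(x)$.

Now suppose that there is no solution. Fix $4d$ pairs $(x_i,u_i)$ with distinct $x_i$. We claim that at most $4m$ values of $y$ have a reply that agrees with all of these pairs. Let $w(X)$ be the vector polynomial of degree less than $d$ through the first $d$ pairs.

- Suppose that $u_i\ne w(x_i)$ for some $i$. Agreement with the first $d$ pairs forces $C=\varphi_y(w(X))$. Hence $\varphi_y(u_i-w(x_i))=0$. This is a nonzero polynomial equation in $y$ of degree at most $\ell\le4m$.
- Suppose that $u_i=w(x_i)$ for all $i$. Agreement at $4d$ points forces $C'=\pi_y(X,w(X))$. Hence $\sum_ey^e\sum_aP_{e,a}(w(a))=0$. Since $(w(1),\dots,w(d))$ is not a solution, this is a nonzero polynomial equation in $y$ of degree at most $4m$.

This proves the claim. We next take a union bound over the $4d$-tuples from $T$ with distinct first coordinates. The probability that some such tuple admits agreeing replies to all of $y_1,\dots,y_r$ is at most

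$$
|T|^{4d}(4m/Q)^r\le Q^{4db-r/2}=1/Q.
$$

Outside this event, whatever the replies, fewer than $4d$ values of $x$ permit an output in $T$. Thus $\mathrm{val}(T)\le1/Q+(4d-1)/Q$. ∎

*Proof of Theorem 2(a).* Apply Lemma 5 to the base game with $b=2$, $J=Q$ and a random $h$. This gives three categories and $n=Q^3$. A satisfiable formula gives $\mathrm{OPT}=1$. For an unsatisfiable formula and a good $h$, we use $\tau=O(m^{2/3}\log m)$ to obtain

$$
\mathrm{OPT}\le\frac{4d+\tau}Q\le\frac{2m}Q\le n^{-1/3+1/(3D)}.
$$

Also, $\log g=O(m^{2/3}\log m)\le n^{1/(3D)}$.

Take $D>1/\epsilon$. Run the supposed approximation algorithm a constant number of times and evaluate the revenues it returns. Accept the formula if one of them exceeds $n^{-1/3+1/(3D)}$. This decides satisfiability with bounded error in time $2^{O(m^{2/3}\log m)}$, contrary to Assumption 1. ∎

### 4.3. Beyond Three Categories

In the preceding instances, $g$ is much larger than the gap. To make the two polynomially related, we play the base game many times and keep only a short record of each play. The records must be hashed without adding randomness to the output of a satisfiable instance. We therefore hash earlier plays using the points $x$ drawn in later plays.

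Fix a constant integer $q\ge2$, and put $M=Q^{q-1}$. Identify $\mathbb F$ with $[Q]$, and let $\Sigma=\mathbb F\times[M]$, so that $|\Sigma|=Q^q$. Use the base game with $b=qD+1$. Let $\Gamma^{<D}$ be the set of sequences of fewer than $D$ base outputs, and draw $h:\Gamma^{<D}\times\mathbb F\to[M]$ at random. Its parameter $\tau$ is at most $m$ for large $m$.

A *stage* consists of $D$ successive plays of the base game, with outputs $\gamma_t=(x_t,u_t)$. The output of the stage is $(o_1,\dots,o_D)\in\Sigma^D$, where

$$
o_t=\big(x_t,\ h((\gamma_1,\dots,\gamma_{t-1}),x_t)\big).
$$

Below, norms use counting measure, and a function of the output is zero if the player quits.

**Lemma 7.** *Suppose that the formula is unsatisfiable and $h$ is good. For every $f:\Sigma^D\to\mathbb R_+$ and every strategy,*

$$\mathbb E f(o_1,\dots,o_D)\le Q^{-(D-2)}\|f\|_q.$$

*Proof.* For a prefix $\bar o$, let $f(\bar o)$ be the $\ell_q$ norm of $f$ over all completions of $\bar o$. Then $f(\bar o)=\|f(\bar o,\cdot)\|_q$ for each proper prefix, where the dot ranges over $\Sigma$.

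For each proper prefix, sort $\Sigma$ in decreasing order of $f(\bar o,\cdot)$ and cut it into $Q$ blocks of size $M$. Let $\mathcal E\subseteq\Gamma$ contain every entry of every sequence that is heavy for some block of some prefix. Since $h$ is good,

$$
|\mathcal E|\le D\sum_{t=0}^{D-1}|\Sigma|^t\,QM\le D^2Q^{qD}\le Q^b.
$$

Put $\eta=2m/Q$. By Lemma 6, each play has its output in $\mathcal E$ with probability at most $\eta$, conditional on the earlier plays.

Suppose that some play before play $t$ has its output outside $\mathcal E$. Then $(\gamma_1,\dots,\gamma_{t-1})$ is heavy for no block of $\bar o=(o_1,\dots,o_{t-1})$. The point $x_t$ is uniform given the past, so $o_t$ falls in each block with probability at most $\tau/Q$. The maximum of $f(\bar o,\cdot)$ on a block is at most its average on the preceding block. Therefore

$$
\mathbb E[f(\bar o,o_t)\mid\text{past}]\le\frac\tau Q\Big(\|f(\bar o,\cdot)\|_\infty+\frac{\|f(\bar o,\cdot)\|_1}M\Big)\le\eta f(\bar o). \tag{8}
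$$

The last step uses Hölder's inequality and $|\Sigma|^{1-1/q}=M$.

The probability that play $t$ is the first with an output outside $\mathcal E$ is at most $\eta^{t-1}$. On this event $f(o_1,\dots,o_t)\le\|f\|_q$, and (8) applies to each of the remaining $D-t$ plays. The event thus contributes at most $\eta^{D-1}\|f\|_q$ to the expectation. The event that all $D$ outputs lie in $\mathcal E$ contributes at most $\eta^D\|f\|_q$.

The total is at most $(D+1)\eta^{D-1}\|f\|_q$. Since $\eta\le\frac12Q^{1/D-1}$ and $D+1\le2^{D-1}$, we have

$$(D+1)\eta^{D-1}\le Q^{-(D-1)^2/D}\le Q^{-(D-2)}.\qquad∎$$

*Proof of Theorem 2(b) and (c).* Play $k$ stages in succession and concatenate their outputs. Put $J=Q^{Dk}$, so that there are $J^q$ possible outputs.

*The gap.* If the formula is satisfiable, use the strategy of Lemma 6 in every play. The output then depends only on the $Dk$ points $x$. Hence a set of $J$ outputs has value one.

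If the formula is unsatisfiable and $h$ is good, apply Lemma 7 from the last stage to the first, each time conditioning on the earlier stages. Each application replaces $f$ by its $\ell_q$ norm over one more stage and contributes a factor $Q^{-(D-2)}$. Starting from $f=\mathbf 1_T$ gives

$$
\mathrm{val}(T)\le|T|^{1/q}J^{-1+2/D}\qquad\text{for every }T. \tag{9}
$$

*The size.* A state needs to record only the symbols of $\Sigma$ produced so far, the base outputs of the current stage, and the state of the current play. Each of the $2Dk$ rounds therefore has at most $\Lambda J^q$ state–action pairs, where $\Lambda$ is $|\Gamma|^D$ times the size of the base game. This quantity is $2^{\Theta(m^{2/3}\log m)}$ and does not depend on $k$.

Choose the least $k$ with $Q^k\ge\Lambda^2$. Then $k=O(m^{2/3})$ and $J=2^{O(m^{2/3}\log m)}$. The size of the game plus the number of its outputs is at most

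$$
(2Dk\Lambda+1)J^q\le\Lambda^2J^q\le J^{q+1/D}.
$$

The resulting chains have $2Dk+1=O(\log g)$ categories.

*Part (c).* Take $q=2$ and apply Lemma 3 with $K=J$. Then $n=J^2$ and $g\le J^{2+1/D}$. A satisfiable formula gives $\mathrm{OPT}=1$. By (9), an unsatisfiable one gives

$$\mathrm{OPT}\le J^{-1/2+2/D}\le g^{-(D-4)/(4D+2)}.$$

This is less than $g^{-1/4+\epsilon}$ when $D$ is large.

*Part (b).* Take $q=D$. By (9), for an unsatisfiable formula every set of at most $J^2$ outputs has value at most $J^{-1+4/D}$. Apply Lemma 5 with a second random function, whose parameter $\tau$ is $O(\log J)$. Then $n=J^3$ and $g\le J^{D+1/D}+J^3\le n^D$. A satisfiable formula gives $\mathrm{OPT}=1$, and an unsatisfiable one gives $\mathrm{OPT}\le J^{-1+5/D}$. This is less than $n^{-1/3+\epsilon}$ when $D$ is large.

In either part, the random functions are all good with probability at least $31/32$, and the instance is built in time $2^{O(m^{2/3}\log m)}$. We conclude as in part (a). ∎

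**Remark 1 (Other capacities).** Fix $\zeta\in[1/2,1)$ and let $K=\Theta(n^\zeta)$. Theorem 1 loses $n^{\min\{\zeta/2,\,1-\zeta\}}$, up to a factor $O(\sqrt{\log g})$. Under Assumption 1, this exponent is optimal for every such $\zeta$. To see this, start from the instances of Theorem 2(a) or (b), which have $J^3$ final products and capacity $J^2$.

- If $\zeta\le2/3$, add unreachable products until $n=\lceil J^{2/\zeta}\rceil$. Then $J=\Theta(n^{\zeta/2})$.
- If $\zeta>2/3$, split each final product into $t=\lceil J^{(3\zeta-2)/(1-\zeta)}\rceil$ copies that share its arrivals equally, and multiply $K$ by $t$. Then $J=\Theta(n^{1-\zeta})$.

Neither change affects $\mathrm{OPT}$.

## 5. Conclusion

In the Markovian cross-category model, the position of a cardinality constraint determines its computational cost. At a root, it costs a constant factor. Downstream, it can cost the cube root of the number of products in that category under Assumption 1, and Algorithm 1 matches this exponent.

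Several questions remain open. Our lower bound uses three categories, and we do not know whether two suffice. Measured in the total number of products, the optimal exponent lies between $1/4$ and $1/3$ under Assumption 1. We also leave open the thresholds for $K$ much smaller than $\sqrt n$ and for several downstream constraints, and whether polynomial hardness follows from $\mathrm P\ne\mathrm{NP}$ alone.

## References

Aaronson S, Wigderson A (2009) Algebrization: A new barrier in complexity theory. *ACM Trans. Comput. Theory* 1(1).

Abboud A, Rubinstein A, Williams R (2017) Distributed PCP theorems for hardness of approximation in P. *FOCS*.

Bhaskara A, Charikar M, Chlamtáč E, Feige U, Vijayaraghavan A (2010) Detecting high log-densities: An $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*.

Blanchet J, Gallego G, Goyal V (2016) A Markov chain approximation to choice modeling. *Oper. Res.* 64(4):886–905.

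Brunner J, Demaine ED, Frei F, Gomez T, Hecher M, Li J, Lynch J (MIT Hardness Group) (2026) ETH is dead, long live SH. arXiv:2611.02650.

Chen X, Li J, Li M, Zhao T, Zhou Y (2022) Assortment optimization under the multivariate MNL model. arXiv:2209.15220.

Désir A, Goyal V, Segev D, Ye C (2020) Constrained assortment optimization under the Markov chain–based choice model. *Management Sci.* 66(2):698–721.

Dinur I, Manurangsi P (2018) ETH-hardness of approximating 2-CSPs and directed Steiner network. arXiv:1805.03867.

Doron D, Moshkovitz D, Oh J, Zuckerman D (2023) Almost Chor–Goldreich sources and adversarial random walks. *STOC*.

El Housni O, Sun S, Udwani R (2025) A Markovian approach for cross-category complementarity in choice modeling. arXiv:2508.18566.

Feige U, Kortsarz G, Peleg D (2001) The dense $k$-subgraph problem. *Algorithmica* 29(3):410–421.

Feldman JB, Topaloglu H (2017) Revenue management under the Markov chain choice model. *Oper. Res.* 65(5):1322–1342.

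Kalai YT, Raz R (2008) Interactive PCP. *ICALP*.

Manurangsi P (2017) Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC*. Revised under Almost-ETH in October 2026, arXiv:1611.05991.

Misra J, Gries D (1982) Finding repeated elements. *Sci. Comput. Programming* 2(2):143–152.

Sherali HD, Adams WP (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3(3):411–430.

Singer Y (2010) Budget feasible mechanisms. *FOCS*.

## Appendix A. Omitted Proof in Section 3

*Proof of Lemma 1.* We prove the upper bound on $\mathrm{OPT}$ first and then the lower bounds on $F(S)$.

*Upper bound.* Fix optimal assortments, with the descendants of $W$ chosen as in Section 3.1. They define a unit flow: at node $a_i$, send everything to $c_i$ if $i$ is offered, and send everything along the other arc otherwise. This flow is feasible, because at most $K_A$ costly arcs are used and the arc into $c_i$ carries at most $q_i$.

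By linearity of (1), the revenue has two parts. The first is $\sum_{j\in S_W}x_{e_j}\le G^*$. The second is the revenue obtained by setting $c_j=0$ for all $j\in S_W$. With that setting, every arrival value in $W$ is at most $c_{0_W}$, which is its value when $W$ offers nothing. So the second part is at most $F(\emptyset)$.

*Lower bounds.* Clearly $F(S)\ge F(\emptyset)$. For the other bound, solve the network equations for $S$. Outside $A$, offer the products for which $c_i$ is strictly better than continuing. This gives $S_W\subseteq S$, and restoring the prices can only increase the values. If no root is constrained, the same rule applied everywhere gives $F(S)\ge G(S)$.

Otherwise, take a flow attaining $G(S)$, and let $x_i$ be its flow into $c_i$ for $i\in N_A^+$. A unit of flow starting at a node delivers at most the value of that node. Hence

$$G(S)\le\sum_{i\in N_A^+}x_ic_i+C,$$

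where $C\ge0$ is the value contributed by the other roots. It suffices to construct a random feasible $S_A$ under which each $i\in N_A^+$ is chosen with probability at least $x_i/8$.

The numbers $x_i$ are the stopping probabilities of a randomized stopping rule for the chain of $A$. Let $H_{ki}$ be the probability that the unstopped chain, started at $k$, visits $i$. Stopping at $i$, or visiting $i$ after the stopping time, requires the unstopped chain to visit $i$. So every product $i$ satisfies

$$x_i\le q_i\qquad\text{and}\qquad\sum_{k\in N_A}x_kH_{ki}\le q_i.$$

Select each product $i$ independently with probability $x_i/(4q_i)$. Offer the selected set if it has at most $K_A$ elements, and offer nothing otherwise. By feasibility of the flow, the expected number selected is at most $K_A/4$.

Condition on selecting $i$. The unstopped chain visits $i$ with probability $q_i$. Such a visit can fail to be a purchase in two ways:

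- Another selected product is visited first. This has probability at most $\sum_k\frac{x_k}{4q_k}q_kH_{ki}\le q_i/4$.
- At least $K_A$ other products are selected. By Markov's inequality, and since the selection is independent of the chain, this removes at most another $q_i/4$.

Hence $i$ is chosen with probability at least $\frac{x_i}{4q_i}\cdot\frac{q_i}2=x_i/8$. Finally, the no-purchase option is chosen with probability at least $1-\sum_{k\in N_A}x_k/4\ge3/4\ge x_{0_A}/8$. ∎
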